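\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\ang}[1]{\langle #1\rangle}

\title{Direct proofs of slope and normal cone conditions\\ for uniform subregularity of set-valued mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short direct proofs of the nonlocal slope and normal cone theorems of Cuong and Kruger on uniform subregularity, with all hypotheses and constants unchanged. The slope theorem follows from one telescoping sum. The normal cone theorem follows from the same sum and the Baire and Hahn--Banach theorems. In Asplund spaces, a category argument on convex functions replaces the fuzzy sum rule, together with the renorming theorem, smooth variational principle and separable reduction on which that rule rests.
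\end{abstract}

\section{Introduction}

A basic question about a parametric inclusion $\by\in F(p,x)$ is whether a point with a small residual must lie proportionally close to a solution, with a constant independent of the parameter. Cuong and Kruger \cite{CK} study the following quantitative form of this property; see also \cite{Iof17}. We write $F_p:=F(p,\cdot)$.

\begin{definition}\label{D}
Let $P$ be a set, $X$ and $Y$ metric spaces, $F:P\times X\rightrightarrows Y$, $\bx\in X$, $\by\in Y$, $\alpha>0$ and $\delta,\mu\in\,]0,+\infty]$. We call $F$ \emph{uniformly $\alpha$-subregular} (in $x$, over $P$, at $(\bx,\by)$, with $\delta$ and $\mu$) if
\[
\alpha\, d(x,F_p^{-1}(\by))\le d(\by,F_p(x))
\]
whenever $p\in P$, $d(x,\bx)<\delta$ and $d(\by,F_p(x))<\alpha\mu$.
\end{definition}

The central result of \cite{CK} describes this property by a nonlocal slope inequality (Theorem~\ref{T1} below). It continues a line of work that includes \cite{Iof00,ACL,Kru15}. Its principal consequence is a sufficient condition in terms of normals to $\gph F_p$ (Theorem~\ref{T2}), from which the coderivative sufficient conditions in \cite{CK} are read off.

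In \cite{CK}, the slope theorem is deduced from the Ekeland variational principle \cite{Eke}. The normal cone theorem is then reached through local slopes and subdifferentials. This takes two applications of the Clarke--Rockafellar sum rule in Banach spaces, and two of Fabian's fuzzy sum rule \cite{Fab} in Asplund spaces. The last rule is by far the deepest ingredient. The proofs of it known to us first treat separable spaces, using a smooth renorming and a smooth variational principle \cite{BP,DGZ}, and then perform a separable reduction. The reduction has been streamlined in \cite{FI,CF}; for a recent account of the separable technique see \cite[Section~2]{FKL}.

Our aim is to prove both theorems without quoting any of these results. There are three steps:
\begin{enumerate}
\item a proximal iteration yields a point violating the slope inequality (Lemma~\ref{L1}), which proves the sufficiency part of Theorem~\ref{T1};
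\item a normal vector is found at that point by separation (Clarke normals), or near it by a category argument (Fr\'echet normals, Proposition~\ref{P1});
\item one more separation shows that this vector violates the normal cone condition.
\end{enumerate}
The gain in steps (i) and (iii) is one of economy, and the ideas there are classical. The main simplification is the category argument, which starts from the definition of an Asplund space and works in the given norm. We have not seen it elsewhere; its antecedents are listed in Remark~\ref{R2}.

Section~\ref{S2} fixes the notation and contains the iteration. Sections~\ref{S3} and~\ref{S4} treat the slope and the normal cone conditions, respectively. The latter also covers the remaining theorem of \cite{CK}, a converse for convex graphs.

\section{Preliminaries}\label{S2}

The data in Definition~\ref{D} are fixed from now on. Open balls are denoted by $B_r(x)$, and $d(x,\emptyset):=+\infty$. For $\gamma>0$, we give $X\times Y$ the metric
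\[
d_\gamma((u,v),(x,y)):=\max\{d(u,x),\gamma d(v,y)\}.
\]
In normed spaces it comes from a norm $\|\cdot\|_\gamma$, whose dual is $\|(x^*,y^*)\|_\gamma=\|x^*\|+\gamma^{-1}\|y^*\|$. The dual distance is also written $d_\gamma$. All conditions will be tested on the sets
\[
A_p(r):=\{(x,y)\in\gph F_p\mid x\in B_r(\bx)\setminus F_p^{-1}(\by),\ d(y,\by)<\alpha\mu\}.
\]
Note that $y\ne\by$ whenever $(x,y)\in A_p(r)$.

Let $\Omega$ be a subset of a normed space $Z$, and $z\in\Omega$. The \emph{Fr\'echet normal cone} $N^F_\Omega(z)$ consists of all $z^*\in Z^*$ with $\ang{z^*,w-z}\le o(\|w-z\|)$ as $\Omega\ni w\to z$. The \emph{Clarke normal cone} $N^C_\Omega(z)$ consists of all $z^*$ that are nonpositive on the Clarke tangent cone $T^C_\Omega(z)$. We need only two facts about the latter cone \cite{Cla}: it is convex, and each of its elements is a limit of vectors $h_n$ with $z+t_nh_n\in\Omega$ and $t_n\downarrow0$. For convex $\Omega$, both normal cones are that of convex analysis.

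A Banach space is \emph{Asplund} if the points of Fr\'echet differentiability of each continuous convex function on it are dense. The product of two such spaces is Asplund \cite{NP}. We use the Hahn--Banach theorem in its \emph{sandwich} form \cite[Section~4.3]{BZ}: if a proper concave function $Z\to\R\cup\{-\infty\}$ lies below a continuous convex function $Z\to\R$, then some continuous affine function lies between them.

The next lemma is the weak form of Ekeland's principle that we need.

\begin{lemma}\label{L1}
Let $M$ be a complete metric space, $f:M\to\R$ continuous and bounded below, $z_0\in M$, $a>0$ and $c>f(z_0)$. Then there is a $z\in M$ such that
\[
f(z)+a\,d(z,z_0)<c\qquad\text{and}\qquad f(z)\le f(w)+a\,d(w,z)\quad\text{for all }w\in M.
\]
\end{lemma}

\begin{proof}
Take $\eps_n>0$ with $\sum_{n\ge0}\eps_n<c-f(z_0)$, and let $z_{n+1}$ minimize $f+a\,d(\cdot,z_n)$ up to $\eps_n$:
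\begin{equation}\label{prox}
f(z_{n+1})+a\,d(z_{n+1},z_n)\le f(w)+a\,d(w,z_n)+\eps_n\quad\text{for all }w\in M.
\end{equation}
Putting $w=z_n$ and summing gives $f(z_n)+a\sum_{i<n}d(z_{i+1},z_i)\le f(z_0)+\sum_{i\ge0}\eps_i<c$. As $f$ is bounded below, $(z_n)$ is Cauchy, and its limit $z$ satisfies the first inequality. Letting $n\to\infty$ in \eqref{prox} gives the second.
\end{proof}

\section{Slope Conditions}\label{S3}

The following is the theorem of \cite[Section~3]{CK}.

\begin{theorem}\label{T1}
\begin{enumerate}
\item If $F$ is uniformly $\alpha$-subregular, then, with $\gamma:=\alpha^{-1}$,
\begin{equation}\label{slope}
\sup_{\substack{(u,v)\in\gph F_p,\ (u,v)\ne(x,y)\\ d(u,\bx)<\delta+\mu,\ d(v,\by)<\alpha\mu}}
\frac{d(y,\by)-d(v,\by)}{d_\gamma((u,v),(x,y))}\ge\alpha
\end{equation}
for all $p\in P$ and $(x,y)\in A_p(\delta)$.
\item Let $X$ and $Y$ be complete and every $\gph F_p$ closed. If, for some $\gamma>0$, inequality \eqref{slope} holds for all $p\in P$ and $(x,y)\in A_p(\delta+\mu)$, then $F$ is uniformly $\alpha$-subregular.
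\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $(x,y)\in A_p(\delta)$ and $d(y,\by)/\alpha<r<\mu$. Subregularity provides a point
\begin{equation}\label{sol}
u\in F_p^{-1}(\by)\quad\text{with}\quad d_\gamma((u,\by),(x,y))<r.
\end{equation}
The pair $(u,\by)$ is admissible in \eqref{slope}, and its quotient exceeds $d(y,\by)/r$. Let $r\downarrow d(y,\by)/\alpha$.

(ii) If subregularity fails, there are $p\in P$, $z_0=(x_0,y_0)\in\gph F_p$ with $x_0\in B_\delta(\bx)$, and real numbers $a\in\,]0,\alpha[$ and $\rho>0$ such that
\[
d(y_0,\by)<a\rho,\qquad \rho\le\min\{d(x_0,F_p^{-1}(\by)),\mu\}.
\]
The set
\[
W:=\{z=(x,y)\in\gph F_p\mid d(y,\by)+a\,d_\gamma(z,z_0)<a\rho\}
\]
lies in $A_p(\delta+\mu)$, since its points satisfy $d(x,x_0)<\rho$ and $d(y,\by)<a\rho$. Lemma~\ref{L1}, applied to $f(x,y):=d(y,\by)$ on $\gph F_p$ with $c:=a\rho$, gives a point $\hat z=(\hat x,\hat y)\in W$ such that
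\begin{equation}\label{min}
d(\hat y,\by)\le d(v,\by)+a\,d_\gamma((u,v),\hat z)\quad\text{for all }(u,v)\in\gph F_p.
\end{equation}
Since $a<\alpha$, inequality \eqref{slope} fails at $\hat z$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item The argument for part (i) and the choice of $\rho$ follow \cite{CK}. Scheme \eqref{prox} is an inexact proximal method. The link between such methods and Ekeland's principle is known, cf.\ \cite{AS}, and we claim no novelty for it. Because of the slack in $c>f(z_0)$, the iterates need not descend. Hence we need neither the partial order and nested sets of the usual proof of the principle (see, e.g., \cite[Section~3.2]{Gig}) nor the orbit principle of \cite{IKZ}.
\item A step like Lemma~\ref{L1} is unavoidable, because part (ii) implies the weak Ekeland principle. Suppose $f\ge0$ is proper and lower semicontinuous on $X$, and no $x$ minimizes $f+\alpha d(\cdot,x)$. Then the mapping $F(x):=\{y\in\R\mid y\ge f(x)+1\}$ satisfies \eqref{slope} with $\by=0$, $\gamma=\alpha^{-1}$ and $\delta=\mu=+\infty$, although $F^{-1}(0)=\emptyset$.
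\end{enumerate}
\end{remark}

\section{Dual Conditions}\label{S4}

\subsection{Smooth Minimizers in Asplund Spaces}

In this subsection, $Z$ is an Asplund space. The Asplund property enters only through the next lemma.

\begin{lemma}\label{L2}
Let $f:Z\to\R$ be $L$-Lipschitz and $\theta>0$. There are $b\in B_\theta(0)$, $\rho\in\,]0,1]$ and $\ell\in Z^*$ with $\|\ell\|\le L$ such that
\[
f(b+h)\ge f(b)+\ang{\ell,h}-\theta\rho\quad\text{whenever }\|h\|\le\rho.
\]
\end{lemma}

\begin{proof}
Put $U:=B_\theta(0)$ and
\[
\sigma(h):=\sup\left\{\frac{f(b+th)-f(b)}{t}\;\middle|\; t>0,\ b\in U,\ b+th\in U\right\},\qquad h\in Z.
\]
This function is positively homogeneous, and $|\sigma(h)|\le L\|h\|$. It is subadditive, because a segment in $U$ with direction $h+h'$ can be replaced by a fine staircase in $U$ with steps along $h$ and $h'$. Thus $\sigma$ is convex and $L$-Lipschitz, so it has a Fr\'echet derivative $\ell$ at some point $e$, and $\|\ell\|\le L$. Choose $s>0$, and then $t>0$ and $b$ with $b,b+te\in U$, such that
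\begin{gather*}
\sigma(e-h)\le\sigma(e)-\ang{\ell,h}+\theta s/2\quad\text{whenever }\|h\|\le s,\\
f(b+te)-f(b)\ge t\sigma(e)-\theta ts/2.
\end{gather*}
The second inequality survives if we cut $[b,b+te]$ into equal parts and keep one with the largest increment of $f$. The original segment is compact in $U$, so we may assume that $\rho:=ts\le1$ and that $b+h\in U$ for $\|h\|\le\rho$. For these $h$,
\[
f(b+te)-f(b+h)\le t\sigma(e-h/t)\le t\sigma(e)-\ang{\ell,h}+\theta\rho/2.
\]
Subtract this from the preceding inequality.
\end{proof}

Let $\mathcal C$ be the set of convex functions $\varphi:Z\to\R$ with
\[
\|\varphi\|_{\mathcal C}:=\sup_{w\in Z}\frac{|\varphi(w)|}{1+\|w\|}<+\infty.
\]
It is complete in the metric $\|\varphi-\psi\|_{\mathcal C}$. Each $\varphi\in\mathcal C$ is $\|\varphi\|_{\mathcal C}$-Lipschitz: let $t\to+\infty$ in the inequality $\varphi(w+h)-\varphi(w)\le(\varphi(w+th)-\varphi(w))/t$, valid for $t\ge1$.

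\begin{proposition}\label{P1}
Let $\Omega\subset Z$ be closed, and
\[
\mathcal M:=\{(z,\varphi)\in\Omega\times\mathcal C\mid \varphi(z)\le\varphi(w)\text{ for all }w\in\Omega\}.
\]
The pairs $(z,\varphi)\in\mathcal M$ with $\varphi$ Fr\'echet differentiable at $z$ are dense in $\mathcal M$.
\end{proposition}

\begin{proof}
The set $\mathcal M$ is closed in $\Omega\times\mathcal C$, hence complete. For $k\in\N$, let $G_k$ consist of the pairs in $\mathcal M$ such that
\[
\sup_{\|h\|\le t}\big(\varphi(z+h)+\varphi(z-h)-2\varphi(z)\big)<t/k\quad\text{for some }t>0.
\]
For fixed $t$ the supremum is continuous in $(z,\varphi)$, so $G_k$ is open. If $(z,\varphi)\in G_k$ and $z^*$ is a subgradient of $\varphi$ at $z$, convexity gives
\[
0\le\varphi(z+h)-\varphi(z)-\ang{z^*,h}\le\varphi(z+h)+\varphi(z-h)-2\varphi(z)\le\|h\|/k\qquad(\|h\|\le t).
\]
Thus $\varphi$ is Fr\'echet differentiable at $z$ when $(z,\varphi)\in\bigcap_kG_k$. By Baire's theorem, it suffices to show that each $G_k$ is dense.

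Let $(z_0,\varphi)\in\mathcal M$. After adding a small positive multiple of $\|\cdot-z_0\|$ to $\varphi$, we may assume that every minimizing sequence of $\varphi$ on $\Omega$ converges to $z_0$. Let $L$ be a Lipschitz constant of $\varphi$, and take
\[
0<\eps<\frac1{2k},\qquad 0<\theta\le\frac{\eps^2}{3(2L+\eps)}.
\]
Apply Lemma~\ref{L2} to the finite $L$-Lipschitz function $f:=\inf_{w\in\Omega}\varphi(w+\cdot)$ to get $b$, $\rho$ and $\ell$. Choose $z\in\Omega$ with $m:=\varphi(z+b)<f(b)+\theta\rho$. Then
\begin{equation}\label{key}
\varphi(w+b+h)\ge m+\ang{\ell,h}-2\theta\rho\quad\text{for all }w\in\Omega,\ \|h\|\le\rho.
\end{equation}
We now give the shifted function a small flat face around $z$, by defining $\psi\in\mathcal C$ as
\[
\psi(w):=\max\big\{m+\ang{\ell,w-z},\ \varphi(w+b)+\eps(\|w-z\|-\rho)\big\}.
\]
It satisfies $\psi(z)=m$ and has three further properties.
\begin{itemize}
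\item[(a)] \emph{$\psi\ge m-2\theta\rho$ on $\Omega$.} If $\|w-z\|\le\rho$, then \eqref{key} with $h=z-w$ bounds the first entry. Otherwise \eqref{key} with $h=0$ bounds the second.
\item[(b)] \emph{$\psi$ is affine on $B_r(z)$, where $r:=\eps\rho/(2L+\eps)$.} On this ball, the first entry is at least $m-L\|w-z\|$, and the second is at most this number.
\item[(c)] \emph{$|\psi(w)-\varphi(w+b)|\le\eps\max\{\rho,\|w-z\|\}$ on $Z$.} Only the upper bound for the first entry needs proof. The convex function $h\mapsto\varphi(z+b+h)-m-\ang{\ell,h}$ vanishes at $0$ and, by \eqref{key}, is at least $-2\theta\rho$ for $\|h\|\le\rho$. Hence it is at least $-2\theta\|h\|$ for $\|h\|\ge\rho$. Finally, $2\theta\le\eps$.
\end{itemize}
Apply Lemma~\ref{L1} to $\psi$ on $\Omega$, starting at $z$, with $a:=\eps$ and $c:=m+\theta\rho$. It gives a point $z'$ such that $(z',\varphi')\in\mathcal M$, where $\varphi':=\psi+\eps\|\cdot-z'\|$. By (a), $\|z'-z\|<3\theta\rho/\eps\le r$. By (b), $\varphi'(z'+h)+\varphi'(z'-h)-2\varphi'(z')=2\eps\|h\|$ for small $h$. Hence $(z',\varphi')\in G_k$.

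Let $\theta\downarrow0$. Since $\varphi(z)\le\varphi(z_0)+(2L+1)\theta$, both $z$ and $z'$ tend to $z_0$. By (c), $\limsup\|\varphi'-\varphi\|_{\mathcal C}\le2\eps(1+\|z_0\|)$. As $\eps$ can be arbitrarily small, $G_k$ is dense.
\end{proof}

\begin{remark}\label{R2}
\begin{enumerate}
\item The use of an almost maximal increment in Lemma~\ref{L2} comes from the differentiability theory of Lipschitz functions; see \cite{Fit,FP}, and \cite{FLW} for the related $\eps$-differentiability results. We need only a one-sided estimate at a single scale, so no derivative of $f$ is involved.
\item The second difference test \cite[Chapter~1]{Phe} and decoupling by a value function \cite{BZ} are standard. Baire's theorem in a space of perturbations is the method of Deville, Godefroy and Zizler \cite{DGZ}. In their argument all perturbations are smooth, which requires a smooth bump function, and attainment of the minimum is generic. Here attainment is built into $\mathcal M$, and smoothness at the minimizer is generic.
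\end{enumerate}
\end{remark}

\subsection{Sufficient Conditions}

The following is the theorem of \cite[Section~4.1]{CK}.

\begin{theorem}\label{T2}
Let $X$ and $Y$ be Banach spaces, every $\gph F_p$ closed, and $\gamma>0$. Each of the following conditions implies that $F$ is uniformly $\alpha$-subregular.
\begin{enumerate}
\item With $N:=N^C$, the inequality
\begin{equation}\label{dual}
d_\gamma\big((0,-y^*),N_{\gph F_p}(x,y)\big)\ge\alpha
\end{equation}
holds for all $p\in P$, $(x,y)\in A_p(\delta+\mu)$ and unit vectors $y^*\in Y^*$ with $\ang{y^*,y-\by}=\|y-\by\|$.
\item $X$ and $Y$ are Asplund and, for some $\tau\in\,]0,1[$, inequality \eqref{dual} holds with $N:=N^F$ for all $p\in P$, $(x,y)\in A_p(\delta+\mu)$ and unit vectors $y^*\in Y^*$ with $\ang{y^*,y-\by}>\tau\|y-\by\|$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose subregularity fails, and take $p$, $a$, $W$ and $\hat z=(\hat x,\hat y)$ from the proof of Theorem~\ref{T1}(ii). Set $Z:=(X\times Y,\|\cdot\|_\gamma)$, $\Omega:=\gph F_p$ and $g(u,v):=\|v-\by\|$. By \eqref{min}, the convex Lipschitz function $\varphi:=g+a\|\cdot-\hat z\|_\gamma$ attains its minimum on $\Omega$ at $\hat z$.

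Let $\eps:=0$ in case (i), and let $\eps\in\,]0,\|\hat y-\by\|[$ in case (ii). We first find $z=(x,y)\in\Omega$ and $z^*\in-N_\Omega(z)$ such that $\|z-\hat z\|_\gamma\le\eps$ and
\begin{equation}\label{sub}
\ang{z^*,h}\le\varphi(\hat z+h)-\varphi(\hat z)+\eps(1+\|h\|_\gamma)\quad\text{for all }h\in Z.
\end{equation}

(i) If $\hat z+th\in\Omega$ and $t\in\,]0,1]$, then $\varphi(\hat z+h)\ge\varphi(\hat z)$ by convexity. By continuity, the same inequality holds for all $h\in T^C_\Omega(\hat z)$. Apply the sandwich theorem to $\varphi(\hat z+\cdot)-\varphi(\hat z)$ and the function equal to $0$ on this cone and $-\infty$ elsewhere. Both vanish at $0$, so the function between them is a linear functional $z^*$. It has the required properties with $z:=\hat z$.

(ii) By Proposition~\ref{P1}, there are pairs $(z,\psi)\in\mathcal M$ arbitrarily close to $(\hat z,\varphi)$ such that $\psi$ has a Fr\'echet derivative $z^*$ at $z$. As $z$ minimizes $\psi$ on $\Omega$, we have $-z^*\in N^F_\Omega(z)$. If $L$ is a Lipschitz constant of $\varphi$, then
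\[
\ang{z^*,h}\le\psi(z+h)-\psi(z)\le\varphi(\hat z+h)-\varphi(\hat z)+2L\|z-\hat z\|_\gamma+\|\psi-\varphi\|_{\mathcal C}\,(2+2\|z\|_\gamma+\|h\|_\gamma),
\]
which gives \eqref{sub} for a sufficiently close pair.

In both cases, \eqref{sub} and the sandwich theorem provide $c\in\R$ and $w^*\in Z^*$ with
\[
\ang{z^*,h}-(a+\eps)\|h\|_\gamma-\eps\le c+\ang{w^*,h}\le g(\hat z+h)-g(\hat z)\quad\text{for all }h\in Z.
\]
The left inequality gives $c\ge-\eps$ and $\|z^*-w^*\|_\gamma\le a+\eps$. The right one gives $w^*=(0,v^*)$ with $\|v^*\|\le1$ and, for $h=(0,\by-\hat y)$, also $\ang{v^*,\hat y-\by}\ge\|\hat y-\by\|-\eps>0$. Hence $y^*:=v^*/\|v^*\|$ satisfies
\[
\ang{y^*,\hat y-\by}\ge\|\hat y-\by\|-\eps,\qquad
d_\gamma\big((0,-y^*),N_\Omega(z)\big)\le a+\eps+\frac{\eps}{\gamma\|\hat y-\by\|}.
\]
In case (i), where $\eps=0$ and $z=\hat z$, this contradicts \eqref{dual}. In case (ii), for small $\eps$ we have $z\in W\subset A_p(\delta+\mu)$ and $\ang{y^*,y-\by}>\tau\|y-\by\|$, while the last bound is less than $\alpha$. This again contradicts \eqref{dual}.
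\end{proof}

\begin{remark}
As in the proof in \cite{CK}, the choice between (i) and (ii), and the number $\tau$, are the same for all $(x,y)$. They may depend on $p$, since the proof involves a single $p$. They cannot be allowed to depend on $(x,y)$, as the following example shows.

Take $X=\R$, $Y=\R^2$ with the $\ell_1$ norm, $\by=0$, $\gamma=1$, $\alpha=1/4$, $\mu=+\infty$, and $F(x):=\{(s,t)\mid |s|+|t|/2\ge1\}$ for all $x$. Subregularity fails, as $F^{-1}(0)=\emptyset$. At interior and corner points of $F(x)$, the Fr\'echet normal cone is trivial, so \eqref{dual} holds with $N^F$ for every unit $y^*$. At the other boundary points the two cones coincide, and the distance in \eqref{dual} equals $1/3$ for the norming functional $y^*=(\operatorname{sgn}s,\operatorname{sgn}t)$. At each such point, the requirement in (i) holds, and so does that in (ii) with a $\tau$ depending on the point.
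\end{remark}

\subsection{Necessary Conditions}

The converse from \cite[Section~4.2]{CK} needs only \eqref{sol}.

\begin{theorem}\label{T3}
Let $X$ and $Y$ be normed spaces, every $\gph F_p$ convex, and $F$ uniformly $\alpha$-subregular. Then \eqref{dual} holds with $\gamma:=\alpha^{-1}$ for all $p\in P$, $(x,y)\in A_p(\delta)$ and unit vectors $y^*\in Y^*$ with $\ang{y^*,y-\by}=\|y-\by\|$.
\end{theorem}

\begin{proof}
Let $z^*\in N_{\gph F_p}(x,y)$, and take $r$ and $u$ as in \eqref{sol}. Since $\ang{z^*,(x-u,y-\by)}\ge0$,
\[
\|y-\by\|\le\ang{z^*+(0,y^*),(x-u,y-\by)}\le r\,\|z^*+(0,y^*)\|_\gamma.
\]
Let $r\downarrow\|y-\by\|/\alpha$.
\end{proof}

\end{document}
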